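\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\GL}{\mathcal{G}_{\mL}}
\newcommand{\Nin}{\mathcal{N}_i^{\mathrm{in}}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\tmax}{T_{\max}}
\newcommand{\tnom}{T_{\mathrm{nom}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
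\newcommand{\te}{\tilde{\mathbf{e}}}

\begin{document}
\title{A Short Proof of Fast Convergence for Resilient Projected Push-Pull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of the convergence theorems of Day\i, Akg\"un, Gil, Yemini, and Nedi\'c for the Resilient Projected Push-Pull (RP3) algorithm. These state that, over a directed graph containing malicious agents, RP3 reaches the optimum of the legitimate agents almost surely, in the $r$-th mean, and geometrically fast in expectation. The known proof imports a convergence theorem for Projected Push-Pull and a learning theorem for trust opinions. We replace the first by one estimate on a projected point, and the second by a coin-tossing argument. Compact and unbounded constraint sets are treated together. We keep the whole range of step sizes, sharpen the explicit rate bound, and repair three points in the original statements.
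\end{abstract}

\section{Introduction}
We study agents that minimize a sum of private, strongly convex costs over a directed network in which some unknown agents are malicious. Day\i\ et al.~\cite{rp3} designed RP3 for this task. It combines gradient tracking with noisy observations of trust, and it confines its variables to growing sets while trust is being learned. The main result of \cite{rp3} is that RP3 converges to the true optimum almost surely and in the $r$-th mean, with an explicit geometric bound on the expected error \cite[Theorems~2--4]{rp3}. An extension covers unbounded constraint sets \cite[Section~6]{rp3}.

The proof is spread over three papers. Contraction without attackers comes from \cite{ppp}, where it takes an auxiliary exact-gradient iterate, eight intermediate estimates, and a determinant criterion. The time needed to learn whom to trust comes from \cite{trust}, which uses the theory of weakly chained substochastic matrices. Finally, \cite{rp3} conditions on the time at which the attack stops mattering, sums a matrix series, and applies dominated convergence. This last part is done once for compact sets and once for unbounded sets.

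Our goal is to prove the whole chain directly, using no result of these three papers. Our contributions are the following.
\begin{enumerate}
\item We derive all three error recursions from one estimate, \eqref{eq:key}, by the triangle inequality. An explicit vector then shows that they contract.
\item We bound the learning time by reading an opinion error as the survival probability of a random walk.
\item We obtain each mode of convergence in a few lines from one pathwise inequality, for both kinds of constraint set at once. The moments turn out to decay geometrically, and the growth of the sets need not be tuned to the contraction rate.
\end{enumerate}
Our proof also accounts for a one-round lag in the gradients of RP3, which the reduction to \cite{ppp} overlooks. Section~\ref{sec:compare} recovers the statements of \cite{rp3} and explains this correction and two others.

\section{Related Works}
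Analyzing gradient tracking through a small linear system of error inequalities is a standard method; see Qu and Li~\cite{quli} and, for Push-Pull, \cite{ab,pushpull}. Certifying the spectral radius by a positive vector appears in \cite{ab}. The lazy projected update is from \cite{ppp}, as is the idea of comparing each agent with a gradient step of its own length. The cumulative tracking variable is due to Pu~\cite{pu}. We keep the three error terms of these works because the theorems of \cite{rp3} are stated in terms of them. Our mixing lemma reproves the static case of estimates in \cite{nash,abtv} by the path method of \cite{ds}.

Stochastic trust observations were used for consensus in \cite{tro} and for optimization over undirected graphs in \cite{tac}, with concentration bounds on the probability of misclassification. The protocol for directed graphs, and the split of its analysis into direct observation followed by propagation, are from \cite{trust}. Recent work on Byzantine-resilient gradient tracking \cite{dropout} studies a different algorithm, again through a linear system of inequalities.

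The closest work is \cite{rp3} itself, and we know of no other proof of its theorems. We take from it the notion of nominal behavior, the idea of summing the norms of the tracking variables, and the worst-case error bounds.

\section{Problem Formulation}
\subsection{Notation}
Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\rho(\cdot)$ is the spectral radius. For a stack $\bu=(u_1,\dots,u_n)$ of vectors in $\R^d$ and a positive stochastic vector $w$, let $\bar u=\sum_iw_iu_i$ and
\[
\|\bu\|_w^2\triangleq\sum_iw_i\|u_i\|^2,\qquad
|\bu|_w^2\triangleq\sum_iw_i\|u_i-\bar u\|^2=\|\bu\|_w^2-\|\bar u\|^2=\frac12\sum_{i,j}w_iw_j\|u_i-u_j\|^2 .
\]
The seminorm $|\bu|_w$ is the $\|\cdot\|_w$-distance from $\bu$ to the constant stacks. We use four textbook facts.
\begin{enumerate}
\item[(F1)] The projection $\Pi_{\mathcal Y}$ onto a nonempty closed convex set is nonexpansive. If $x^*$ minimizes a differentiable convex $f$ over $\mathcal Y$, then $x^*=\Pi_{\mathcal Y}(x^*-t\nabla f(x^*))$ for all $t>0$.
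\item[(F2)] If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<t\le1/L$, then $x\mapsto x-t\nabla f(x)$ is $(1-t\mu)$-Lipschitz.
\item[(F3)] If $Y$ takes values in an interval of length one, then $\E e^{tY}\le e^{t\E Y+t^2/8}$ for all real $t$ \cite{hoeffding}.
\item[(F4)] A nonnegative supermartingale satisfies $\Pr(\sup_{k\ge m}W_k\ge1)\le\E W_m$ \cite{ville}.
\end{enumerate}

\subsection{Problem Setup}
The agents are the vertices of a finite directed graph with a self-loop at every vertex. They are split into a legitimate set $\mL$ and a malicious set $\mM$, and $n\triangleq|\mL|\ge2$. We write $\Nin$ for the in-neighbors of $i$. The legitimate agents seek the minimizer $x^*$ of $f\triangleq\frac1n\sum_{i\in\mL}f_i$ over a nonempty closed convex set $\mX\subseteq\R^d$.

\begin{assumption}[Costs]\label{as:cost}
Each $f_i$, $i\in\mL$, is $\mu$-strongly convex on $\R^d$ and has an $L$-Lipschitz gradient.
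\end{assumption}

\begin{assumption}[Connectivity]\label{as:graph}
The subgraph $\GL$ induced by $\mL$ is strongly connected, and each malicious agent is an in-neighbor of some legitimate agent.
\end{assumption}

Let $\sD$ be the diameter of $\GL$, and let $d_{\max}\triangleq\max_{i\in\mL}|\Nin|\ge2$. Choose a shortest path in $\GL$ for each ordered pair of distinct agents. The maximal edge utility $\sK$ is the largest number of these paths that use one edge, maximized over all such choices.

\subsection{Trust Opinions}
In round $k$, agent $i\in\mL$ observes a value $\alpha_{ij}[k]\in[0,1]$ for each in-neighbor $j$.

\begin{assumption}[Trust Observations]\label{as:trust}
On each link the observations are independent over time. The mean of $\alpha_{ij}[k]-\frac12$ is $E_\mL>0$ if $j\in\mL$, and $E_\mM<0$ if $j\in\mM$.
\end{assumption}

Let $\beta_{ij}[k]\triangleq\sum_{t=0}^{k-1}(\alpha_{ij}[t]-\frac12)$ for $j\ne i$, and $\beta_{ii}[k]\triangleq1$. The opinion of $i$ about an in-neighbor $j$ is the \emph{direct} opinion $o_{ij}[k]=\mathbf 1_{\{\beta_{ij}[k]\ge0\}}$. For any other agent $q$, the opinion $o_{iq}[k]$ is the average of $o_{jq}[k-1]$ over those $j\in\Nin$ with $o_{ij}[k]=1$. Initial indirect opinions, and opinions reported by malicious agents, are arbitrary in $[0,1]$. Agent $i$ \emph{trusts} $q$ in round $k$ if $o_{iq}[k]\ge\frac12$. We let $\tmax\in\{1,2,\dots,\infty\}$ be the least positive time from which every legitimate agent always trusts exactly the agents in $\mL$.

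\section{Resilient Projected Push-Pull (RP3) Algorithm}
\subsection{Algorithm}
Agent $i\in\mL$ puts positive weights $R_{ij}[k]$ on its trusted in-neighbors and positive weights $C_{ji}[k]$ on its trusted out-neighbors. Each family sums to one and is determined by the trusted neighborhoods. Starting from $x_i[0],z_i[0]\in\mX$ and $s_i[0]=y_i[0]=0$, round $k\ge0$ computes
\begin{equation}\label{eq:rp3}
\begin{aligned}
x_i[k+1]&=\textstyle\sum_jR_{ij}[k]z_j[k], & g_i[k+1]&=\nabla f_i(x_i[k+1-\delta]),\\
s_i[k+1]&=\textstyle\Pi_{\mS_k}\big(\sum_jC_{ij}[k]s_j[k]+g_i[k+1]\big), & y_i[k+1]&=s_i[k+1]-s_i[k],\\
z_i[k+1]&=(1-\lambda)x_i[k+1]+\lambda\Pi_{\mX_k}\big(x_i[k+1]-\eta y_i[k+1]\big).
\end{aligned}
\end{equation}
The sums run over trusted in-neighbors, and $\mS_k\triangleq\{s:\|s\|\le H_k\}$. A malicious agent may send any $z$-value in $\mX_k$ and any $s$-value. The choice $\delta=1$ is RP3 as defined in \cite[Eq.~(9)]{rp3}. The choice $\delta=0$ is the version that reduces to Projected Push-Pull, and hence the one analyzed there. We treat both.

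The sets follow one of the two designs of \cite{rp3}. For each we fix some constants for the analysis.
\begin{itemize}
\item[(C)] \emph{Compact $\mX$.} Let $B$ and $G$ bound $\|x\|$ and all $\|\nabla f_i(x)\|$ on $\mX$. The agents use $\mX_k=\mX$ and $H_k=\theta k$ with $\theta>nG$. We set
\[
B_k=B,\qquad G_k=G,\qquad \kappa=\frac{n(\theta-G)}{\theta-nG}\ge2,\qquad k_0=0.
\]
\item[(U)] \emph{Possibly unbounded $\mX$.} The agents use $\mX_k=\{x\in\mX:\|x\|\le e^{\theta_1k}\}$, assumed nonempty, and $H_k=e^{\theta_2k}$ with $0<\theta_1<\theta_2$. Let $B\ge1$ bound the norms of $x^*$ and of the initial points. With $G=LB+\max_i\|\nabla f_i(0)\|$ and $A=2nGe^{2\theta_1}/(e^{\theta_1}-1)$, we set
\[
B_k=\max\{B,e^{\theta_1k}\},\quad G_k=Ge^{\theta_1k},\quad\kappa=1,\quad
k_0=\Big\lceil\max\Big\{\frac{\ln(2n)}{\theta_2},\frac{\ln A}{\theta_2-\theta_1},\frac{\ln B}{\theta_1}\Big\}\Big\rceil .
\]
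\end{itemize}
The $x$- and $z$-updates are convex combinations. Hence, in both cases and under any attack,
\begin{equation}\label{eq:apriori}
\|x^*\|,\ \|x_i[k]\|\le B_k,\qquad\|\nabla f_i(x_i[k])\|,\ \|g_i[k]\|\le G_k,\qquad\|y_i[k]\|\le2H_k .
\end{equation}

\subsection{Error Terms and Step Sizes}
From round $\tmax$ on, the weights form a fixed row stochastic matrix $R$ and a fixed column stochastic matrix $C$ on $\GL$. Let $R_{\min}$ and $C_{\min}$ be their least positive entries. Let $\phi$ and $\pi$ be the positive stochastic vectors with $\phi^\intercal R=\phi^\intercal$ and $C\pi=\pi$. From here on, stacks and sums range over $\mL$. The optimality, consensus, and tracking errors of \cite{rp3} form the vector
\[
\be[k]\triangleq\big(\|\bx[k]-\bx^*\|_\phi,\ \ \sqrt2\,|\bx[k]|_\phi,\ \ |\by[k]/\pi|_\pi\big)^\intercal,
\]
where $\bx^*=(x^*,\dots,x^*)$ and $\by/\pi=(y_i/\pi_i)_i$. We also use the constants of \cite{rp3}:\footnote{Our $\psi$ is called $r$ in \cite{rp3}. The quantities $n$, $\sD$, $\sK$ describe the network that remains once the attackers are excluded, so we read them as those of $\GL$ throughout.}
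\begin{gather*}
\sigma\triangleq\sqrt{1-\frac{\phi_{\min}R_{\min}^2}{\phi_{\max}^2\sD\sK}},\qquad
\tau\triangleq\sqrt{1-\frac{\pi_{\min}^2C_{\min}^2}{\pi_{\max}^3\sD\sK}},\qquad
\varphi\triangleq\phi_{\min}^{-1/2}+\sqrt n,\qquad\psi\triangleq\pi_{\min}^{-1/2}+\sqrt n,\\
\gamma\triangleq\eta n\pi_{\min}\mu,\qquad K\triangleq(1+\gamma)\varphi\big[2\sqrt n(1-\tau)+\psi(3+\sigma)\big].
\end{gather*}
The step sizes satisfy
\begin{equation}\label{eq:steps}
0<\eta<\frac1{nL},\qquad0<\lambda<\frac{\gamma(1-\sigma)(1-\tau)}K .
\end{equation}
This is the full range of \cite{rp3}, whose two other bounds on $\lambda$ follow from \eqref{eq:steps}, as does $\lambda<1$. Finally, we define a nonnegative $3\times3$ matrix $Q$ by its action on $v\in\R^3$:
\begin{equation}\label{eq:Q}
Qv\triangleq\begin{bmatrix}
(1-\lambda\gamma)v_1+\lambda\epsilon(v)\\[2pt]
\sigma v_2+\sqrt2\,\lambda\big(v_1+\epsilon(v)\big)\\[2pt]
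\tau v_3+L\psi\varphi\big[\frac{1+\sigma}{\sqrt2}v_2+\lambda\big(2v_1+\epsilon(v)\big)\big]
\end{bmatrix},\qquad\epsilon(v)\triangleq\varphi\sqrt n\,v_2+\frac{v_3}L .
\end{equation}
Replacing $\sqrt2$ by $2$ in the second row and by $1$ in the third gives the matrix $M=M(\eta,\lambda)$ of \cite[Eq.~(8)]{rp3}. Thus $Q\le M$.

\section{Analysis}
Throughout this section, Assumptions~\ref{as:cost}--\ref{as:trust} and \eqref{eq:steps} hold, $\delta\in\{0,1\}$, and the sets follow (C) or (U).

\begin{definition}[Nominal Round]
Round $k$ is nominal if $k\ge\tmax$, $x^*\in\mX_k$, and the projection onto $\mS_k$ in \eqref{eq:rp3} leaves its argument unchanged for every $i\in\mL$.
\end{definition}

We first show that all rounds are nominal after a time with an exponential tail. We then show that nominal rounds contract the error.

\subsection{Preliminary Results: Learning Whom to Trust}
Let $N_\mL\triangleq\sum_{i\in\mL}|\Nin\cap\mL|$ and $N_\mM\triangleq\sum_{i\in\mL}|\Nin\cap\mM|$. As in \cite{rp3}, set
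\[
p_e(t)\triangleq\frac{N_\mL e^{-2tE_\mL^2}}{1-e^{-2E_\mL^2}}+\frac{N_\mM e^{-2tE_\mM^2}}{1-e^{-2E_\mM^2}},\qquad
\Delta\triangleq h\sD+1,\quad\text{where }(1-d_{\max}^{-\sD})^h=\tfrac12 .
\]

\begin{lemma}[Learning Time]\label{lem:trust}
For every real $t$, $\Pr(\tmax\ge t)\le p_e(t-\Delta)$.
\end{lemma}
\begin{proof}
Let $T_f$ be the least positive time from which all direct opinions stay correct. It suffices to show that $\Pr(T_f\ge t)\le p_e(t)$ and $\tmax\le T_f+\Delta$.

Fix a link with $j\ne i$ and mean $E\in\{E_\mL,E_\mM\}$. By (F3), $W_k=e^{-4E\beta_{ij}[k]}$ is a supermartingale with $\E W_k\le e^{-2kE^2}$, and a wrong opinion forces $W_k\ge1$. By (F4), the link errs at some time $k\ge t-1$ with probability at most $e^{-2(t-1)E^2}$. This is at most $e^{-2tE^2}/(1-e^{-2E^2})$, because $e^{2E^2}\le e^{1/2}<2$. Summing over links gives the first claim for $t>1$. For $t\le1$ it holds because $p_e(t)\ge1$.

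Next fix an agent $q$, and let $O=\{i\in\mL:q\in\Nin\}$, which is nonempty. From time $T_f$ on, the error $|o_{iq}[k]-\mathbf 1_{\{q\in\mL\}}|$ vanishes on $O$. Off $O$ it is the average of the previous errors of the legitimate in-neighbors. By induction, the error at time $T_f+j$ is at most the probability that a walk from $i$, which moves to a uniformly random legitimate in-neighbor, has not met $O$ after $j$ steps.

We can generate this walk with a coin of bias $\omega=1/d_{\max}\le\frac12$, so that heads moves it one step closer to $O$. A run of $\sD$ heads then brings it to $O$. In a block of $m$ tosses with $\sD\le m<2\sD$, such a run starts either at the first toss or just after a tail, and these events are disjoint. So the block has no such run with probability
\[
1-\omega^\sD\big(1+(m-\sD)(1-\omega)\big)\le1-\omega^\sD m/\sD\le(1-\omega^\sD)^{m/\sD}.
\]
Here we used that $m=\sD$ or $1-\omega\ge1/\sD$, and then Bernoulli's inequality. Any integer $j\ge\lfloor\Delta\rfloor>h\sD\ge\sD$ is a sum of such block lengths. The error at time $T_f+j$ is therefore at most $(1-\omega^\sD)^{j/\sD}<\frac12$, so $q$ is classified correctly.
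\end{proof}

\subsection{Bounding the $s$-variables}
Define
\[
\tnom\triangleq\lfloor\kappa\tmax\rfloor+k_0,\qquad
\bb_k\triangleq\Big(2B_k,\ 2B_k,\ \frac{2(n+1)}{\pi_{\min}}H_k\Big)^\intercal .
\]
By Lemma~\ref{lem:trust}, $\tnom$ is almost surely finite, and for every integer $m$,
\begin{equation}\label{eq:tail}
\Pr(\tnom>m)\le p_e\Big(\frac{m+1-k_0}\kappa-\Delta\Big).
\end{equation}
To account for the lag $\delta$, let $\nabla F(\bx)=(\nabla f_i(x_i))_i$ and, for $k\ge1$,
\[
\te[k]\triangleq\be[k]+\big(0,\ 0,\ \psi\,\|\nabla F(\bx[k])-\bg[k]\|\big)^\intercal .
\]
Thus $\be\le\te$, with equality when $\delta=0$.

\begin{lemma}[Bounded Damage]\label{lem:damage}
Every round $k\ge\tnom-1$ is nominal. Moreover, $\be[k]\le\bb_k$ for all $k\ge0$, and $\te[k]\le\bb_k$ for all $k\ge\tnom$.
\end{lemma}
\begin{proof}
Write $T=\tmax$ and let $k\ge\tnom-1$. Then $k\ge T$ and $k\ge k_0$, so $x^*\in\mX_k$. Neither multiplication by $C$ nor projection onto a ball about the origin increases $\sum_i\|s_i\|$. Since $\|s_i[T]\|\le H_{T-1}$, each vector projected onto $\mS_k$ has norm at most
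\[
nH_{T-1}+n\sum_{j=T+1}^{k+1}G_j .
\]
In case (C) this equals $(\theta-nG)\kappa(T-1)+nGk$, which is at most $H_k$ since $k>\kappa T-2\ge\kappa(T-1)$. In case (U) it is at most $ne^{-\theta_2k_0}H_k+\frac12Ae^{\theta_1k}\le H_k$. So round $k$ is nominal.

By \eqref{eq:apriori}, the first two errors are always at most $2B_k$. Since $\sqrt n\le\pi_{\min}^{-1/2}$, the third is at most $\pi_{\min}^{-1/2}\|\by[k]\|\le2H_k/\pi_{\min}$, and the extra term in $\te[k]$ is at most $4G_k/\pi_{\min}$. Finally, $G_k\le H_k$ for $k\ge\max\{1,k_0\}$, and $6\le2(n+1)$.
\end{proof}

\subsection{Contraction in Nominal Rounds}
\begin{lemma}[Mixing]\label{lem:mix}
For every stack $\bu$,
\[
\|R\bu\|_\phi\le\|\bu\|_\phi,\qquad|R\bu|_\phi\le\sigma|\bu|_\phi,\qquad|(C\bu)/\pi|_\pi\le\tau|\bu/\pi|_\pi .
\]
Moreover, $\pi_{\min}^{-1/2}\le\tau\psi$.
\end{lemma}
\begin{proof}
Let $P$ be row stochastic with $w^\intercal P=w^\intercal$, and suppose that $w_iP_{ii}P_{ij}\ge c>0$ on every edge $(j,i)$ of $\GL$. Then
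\[
|\bu|_w^2-|P\bu|_w^2=\|\bu\|_w^2-\|P\bu\|_w^2=\frac12\sum_{i,j,l}w_iP_{ij}P_{il}\|u_j-u_l\|^2
\ge c\sum_{\text{edges }(j,i)}\|u_j-u_i\|^2\ge\frac{2c\,|\bu|_w^2}{w_{\max}^2\sD\sK}.
\]
The first inequality keeps the terms with $l=i$ or $j=i$. The second applies Cauchy--Schwarz along a shortest path for each ordered pair. Taking $P=R$, $w=\phi$, $c=\phi_{\min}R_{\min}^2$ gives the first two claims. Taking $P_{ij}=C_{ij}\pi_j/\pi_i$, $w=\pi$, $c=\pi_{\min}C_{\min}^2$ gives the third, since $P(\bu/\pi)=(C\bu)/\pi$.

In the latter case the last coefficient in the display is $2(1-\tau^2)\pi_{\max}/\pi_{\min}$, and it cannot exceed one. With $t=n\pi_{\min}\le1$ this gives $\tau\ge\tau^2\ge1-t/2$. Hence $\tau\psi\sqrt{\pi_{\min}}=\tau(1+\sqrt t)\ge(1-t/2)(1+t)\ge1$.
\end{proof}

\begin{proposition}[Contraction]\label{prop:contract}
If rounds $k-1$ and $k$ are nominal, then $\te[k+1]\le Q\te[k]$. Moreover, $\rho(Q)<1$.
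\end{proposition}
\begin{proof}
We drop the index $k$ and mark time $k+1$ by a plus. Write $\te=(a,D,S)^\intercal$, $\epsilon=\epsilon(\te)$, and $p_i=\Pi_{\mX_{k-1}}(x_i-\eta y_i)$. Since both rounds are nominal, \eqref{eq:rp3} gives
\begin{equation}\label{eq:nominal}
\bx^+=(1-\lambda)R\bx+\lambda R\bp,\qquad\by^+=C\by+\bg^+-\bg,\qquad\textstyle\sum_ly_l=\sum_lg_l .
\end{equation}

\emph{The main estimate.} By the last identity,
\[
y_i-n\pi_i\nabla f(x_i)=\Big(y_i-\pi_i\sum_ly_l\Big)+\pi_i\sum_l\big(g_l-\nabla f_l(x_l)\big)+\pi_i\sum_l\big(\nabla f_l(x_l)-\nabla f_l(x_i)\big).
\]
The first two terms have total norm at most $|\by/\pi|_\pi+\sqrt n\,\|\bg-\nabla F(\bx)\|\le S$. The third has norm at most $nL\varphi\sqrt nD$, because $\|x_l-x_i\|\le2\varphi|\bx|_\phi\le\varphi\sqrt nD$. As $\eta<1/(nL)$, we get $\eta\|y_i-n\pi_i\nabla f(x_i)\|\le\epsilon$. Now (F1) and (F2) with $t=\eta n\pi_i$ give $\|p_i-x^*\|\le(1-\gamma)\|x_i-x^*\|+\epsilon$. By Lemma~\ref{lem:mix},
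\begin{equation}\label{eq:key}
\|R\bp-\bx^*\|_\phi\le(1-\gamma)a+\epsilon .
\end{equation}

\emph{The three rows.} Apply the triangle inequality to the first identity of \eqref{eq:nominal}. We use \eqref{eq:key}, the bound $|R\bp|_\phi\le\|R\bp-\bx^*\|_\phi$, and the bound $\|R\bx-\bx\|_\phi\le|R\bx|_\phi+|\bx|_\phi$, which holds because $R$ preserves the $\phi$-mean. This gives
\[
a^+\le(1-\lambda\gamma)a+\lambda\epsilon,\qquad
D^+\le\sigma D+\sqrt2\,\lambda(a+\epsilon),\qquad
\|\bx^+-\bx\|_\phi\le\tfrac{1+\sigma}{\sqrt2}D+\lambda(2a+\epsilon).
\]
The second identity of \eqref{eq:nominal} and Lemma~\ref{lem:mix} give $|\by^+/\pi|_\pi\le\tau|\by/\pi|_\pi+\tau\psi\|\bg^+-\bg\|$. If $\delta=0$, then $\bg=\nabla F(\bx)$ and $\bg^+=\nabla F(\bx^+)$. If $\delta=1$, then $\bg^+=\nabla F(\bx)$. In either case,
\[
S^+\le\tau S+\psi\|\nabla F(\bx^+)-\nabla F(\bx)\|\le\tau S+L\psi\varphi\|\bx^+-\bx\|_\phi .
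\]
Comparing with \eqref{eq:Q}, we have $\te^+\le Q\te$.

\emph{The spectral radius.} Consider the positive vector
\[
v=\Big(1,\ \ \frac{\sqrt2\,\lambda(1+\gamma)}{1-\sigma},\ \ \frac{L\psi\varphi\,\lambda(1+\gamma)(3-\sigma)}{(1-\sigma)(1-\tau)}\Big)^\intercal .
\]
By \eqref{eq:steps}, $\epsilon(v)\le\lambda K/((1-\sigma)(1-\tau))<\gamma$. Substituting this in \eqref{eq:Q}, with $2+\epsilon(v)<2(1+\gamma)$ in the last row, gives $Qv<v$ in every entry. Since $Q$ is nonnegative, $\rho(Q)<1$.
\end{proof}

\subsection{Asymptotic Results}
\begin{theorem}[Almost Sure Convergence]\label{thm:as}
Almost surely, for all $k\ge m\ge\tnom$,
\begin{equation}\label{eq:path}
\be[k]\le Q^{k-m}\,\te[m]\le Q^{k-m}\,\bb_m ,
\end{equation}
and $x_i[k]\to x^*$ geometrically for every $i\in\mL$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:damage} lets us iterate Proposition~\ref{prop:contract} from time $m$, and it bounds $\te[m]$. Convergence follows because $\tnom$ is almost surely finite and $\rho(Q)<1$.
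\end{proof}

\begin{theorem}[Geometric Convergence in Mean]\label{thm:mean}
Let $r\ge1$. In case (U), assume that $r\theta_2<2\min\{E_\mL^2,E_\mM^2\}$. Then $\E\|\be[k]\|^r=O(\varrho^{rk})$ for some $\varrho\in(0,1)$. In particular, $\E\|\bx[k]-\bx^*\|_\phi^r\to0$.
\end{theorem}
\begin{proof}
By \eqref{eq:tail}, $\E e^{t\tnom}<\infty$ for all $t<\nu\triangleq2\min\{E_\mL^2,E_\mM^2\}/\kappa$. In both cases $\|\bb_k\|=O(e^{\vartheta k})$ for some $\vartheta$ with $0<r\vartheta<\nu$. Choose $\varrho\in(\rho(Q),1)$ with $r(\vartheta-\ln\varrho)<\nu$, and $c\ge1$ with $\|Q^j\|\le c\varrho^j$ for all $j\ge0$. Then, for all $k\ge0$,
\[
\|\be[k]\|\le Z\varrho^k,\qquad Z\triangleq c\,\varrho^{-\tnom}\|\bb_{\tnom}\| .
\]
For $k\ge\tnom$ this follows from \eqref{eq:path}, and for $k<\tnom$ from $\be[k]\le\bb_k\le\bb_{\tnom}$. The choice of $\varrho$ makes $\E Z^r$ finite.
\end{proof}

\subsection{Finite Time Analysis}
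\begin{theorem}[Expected Convergence Rate]\label{thm:rate}
For all integers $k\ge m\ge0$,
\[
\E\,\be[k]\le Q^{k-m}\,\bb_m+\min\Big\{p_e\Big(\frac{m+1-k_0}\kappa-\Delta\Big),1\Big\}\,\bb_k .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:path} and Lemma~\ref{lem:damage}, $\be[k]\le Q^{k-m}\bb_m+\mathbf 1_{\{\tnom>m\}}\bb_k$. Take expectations and use \eqref{eq:tail}.
\end{proof}

\section{Comparison with the Original Statements}\label{sec:compare}
The proofs are now complete, and this section only matches our statements with those of \cite{rp3}.

\subsection{Compact $\mX$}
Since $Q\le M$, Theorem~\ref{thm:as} gives \cite[Theorem~2]{rp3}. It does so as stated for $\delta=0$, and with the necessary change of Remark~\ref{rem:lag} for $\delta=1$. Theorem~\ref{thm:mean} gives \cite[Theorem~3]{rp3} and adds a rate. Now take $m=\lfloor k/2\rfloor$ in Theorem~\ref{thm:rate}. Whenever $\rho(M)<1$ we have $I\le(I-M)^{-1}$, so for both values of $\delta$,
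\[
\E\,\be[k]\le M^{k-m}(I-M)^{-1}\bb_m+\min\Big\{p_e\Big(\frac{\theta-nG}{n(\theta-G)}(m+1)-\Delta\Big),1\Big\}\,\bb_k .
\]
This is \cite[Theorem~4]{rp3}. The factor $(I-M)^{-1}$ is not needed.

\begin{remark}[The lag]\label{rem:lag}
For $\delta=1$, the inequality $\be[k]\le M^{k-\tnom}\be[\tnom]$ of \cite{rp3} can fail, which is why $\te$ appears in \eqref{eq:path}. Take two legitimate agents and one attacker on a complete graph with uniform weights. Let $f_i(x)=x^2/2$, $\mX=[-1,1]$, $G=1$, $\theta=3$, and start at zero. Suppose that everyone is trusted in rounds $0$ and $1$, and that $\tmax=2$, so $\tnom=8$. This event has positive probability for suitable trust distributions. By sending equal $z$-values and zero $s$-values, the attacker can make the common iterates $(x[1],x[2])$ any small pair. Afterwards $x[k+1]=x[k]-\lambda\eta\,x[k-1]$. This recursion is invertible, so the attacker can arrange $x[8]=0\ne x[7]$. Then $\be[8]=0$ but $\be[9]\ne0$.
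\end{remark}

\begin{remark}[The step sizes]
It is asserted in \cite{rp3} that $\rho(M)<1$ throughout \eqref{eq:steps}. However, subtracting $2$ and $L\psi\varphi$ times the first row of $I-M$ from its second and third rows gives
\[
\det(I-M)=\lambda\big[\gamma(1-\sigma)(1-\tau)-\lambda\big(K+\psi\varphi(1-\sigma)\big)\big].
\]
This is negative when $\lambda$ is near its upper limit, and then $\rho(M)>1$. Our theorems cover those step sizes too, since $\rho(Q)<1$.
\end{remark}

\subsection{Unbounded $\mX$}
In case (U), Theorems~\ref{thm:as} and~\ref{thm:mean} give the almost sure and $r$-th mean convergence of \cite[Section~6]{rp3} under the same conditions on $\theta_1$ and $\theta_2$. For a geometric rate in expectation, \cite[Theorem~5]{rp3} requires $\theta_2<\min\{-\ln\rho(M),E_\mL^2,E_\mM^2\}$. Theorem~\ref{thm:mean} with $r=1$ requires only $\theta_2<2\min\{E_\mL^2,E_\mM^2\}$.

\begin{remark}[The offset]
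Theorem~\ref{thm:rate} with $m=\lfloor k/2\rfloor$ gives the explicit bound of \cite[Theorem~5]{rp3} with two changes, which affect constant factors only. Our radii $B_k$ also cover $x^*$ and the initial points. Also, our nominal time is $\tmax+k_0$, so the offset inside $p_e$ is $\Delta+k_0$. The offset in \cite{rp3} is $\Delta+\ln(A')/(\theta_2-\theta_1)$, for a constant $A'$ that can be smaller than one. It then tends to $-\infty$ as $\theta_2\downarrow\theta_1$, which would make the bound independent of the quality of the trust observations. We therefore do not claim that value.
\end{remark}

\section{Conclusion}
We proved the convergence theorems for RP3 from four textbook facts. A coin-tossing argument bounds the learning time, a sum of norms shows that the projection of the tracking variables becomes inactive, and one estimate on the projected point gives contraction. The resulting pathwise inequality yields almost sure convergence, geometric decay of moments, and the explicit expected rate, for compact and unbounded constraint sets alike.

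\end{document}
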